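# Bayesian Prediction from Draws of a Log-Concave Process Prior in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit process is a prior over functions that can be sampled but whose density is unknown. For general implicit priors, approximating the posterior predictive after $N$ observations takes exponentially many prior draws. We prove that log-concavity removes this barrier. Consider any process with log-concave marginals and bounded second moments, observed with Gaussian noise at exchangeable inputs. For a fixed signal-to-noise ratio, a convex program recovers its posterior predictive to any fixed KL error, on average over data generated from the prior, using $\exp(O(\log^{10}N))$ draws and arithmetic operations.

The result rests on an approximation theorem. Under every isotropic log-concave measure on $\mathbb R^d$, a bounded function smoothed at a fixed Gaussian scale is close in probability to a polynomial of degree $O(\log^4 d)$. The exceptional set is controlled by a convex polynomial, which can be fitted together with the predictor. One step uses a 2026 preprint on the log-Sobolev inequality for subgaussian log-concave measures.

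## 1 Introduction

Function-space inference aims to let a modeller use any prior that can be simulated. Variational implicit processes [2] replace such a prior by a moment-matched Gaussian process (GP). Functional Bayesian neural networks [3] estimate its score from samples. Ma and Hernández-Lobato [1] fit a stochastic process generator to prior draws and perform inference with this non-Gaussian surrogate. Their generators are universal approximators, but universality bounds neither the number of draws nor the computation.

This leaves a basic question: **for which priors can the true Bayesian prediction be computed from draws alone, without exponential cost?**

Log-concavity is the standard condition under which inference with a *known* density is tractable. Log-concave processes include:

- GPs conditioned on monotonicity, convexity or range constraints;
- Besov–Laplace and total-variation priors;
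- random series with uniform coefficients;
- posteriors of all these priors under log-concave likelihoods.

Sampling algorithms for such posteriors need the density or a membership oracle, and an implicit process supplies neither. We show that draws suffice. Our contributions are as follows.

- We give a quasi-polynomial-time algorithm for prediction with every log-concave implicit prior of bounded second moment, under Gaussian noise and exchangeable inputs. Its guarantee is on average over the prior predictive (Theorem 1). Without log-concavity, the same task needs exponentially many draws (Proposition 1).
- We prove that polylogarithmic degree suffices to approximate Gaussian smoothings of bounded functions under every isotropic log-concave measure, in a weighted $L^2$ norm and hence in probability (Proposition 4). The closest earlier result [5] requires strong log-concavity.
- We obtain a quasi-polynomial-time regression algorithm, for any log-concave design and arbitrary bounded labels, that competes with all such smoothed functions (Proposition 5).

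Propositions 4 and 5 and Theorem 1 use the main theorem of the preprint [7], stated as (F6) in Appendix A.1. Propositions 1–3 do not.

## 2 Problem setting

Let $p(f)$ be a stochastic process on an input space $\mathcal T$. We call it *log-concave* if $\mathbf f^{\mathbf X}=(f(\mathbf x))_{\mathbf x\in\mathbf X}$ has a log-concave law, possibly degenerate, for every finite list $\mathbf X$ of inputs. Observations are

$$y_i=f(\mathbf x_i)+\sigma\xi_i,$$

where the $\xi_i$ are independent standard normals and $\sigma>0$ is known. The inputs, the function and the noise are independent. Write $\mathcal D=(\mathbf x_i,y_i)_{i\le N}$.

An algorithm receives $\mathcal D$, a test input $\mathbf x_{N+1}$, and $S$ independent prior draws evaluated at these inputs. It has no other access to the prior. Running time counts arithmetic operations on real numbers.

Some assumption on the prior is necessary, as a standard random-coding example shows.

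**Proposition 1 (General priors need exponentially many draws).** *Let $\sigma=1$, let the inputs be independent and uniform on $\{1,\dots,N^3\}$, and let $N$ be large. For every algorithm using at most $e^{N/6}$ draws, there is a prior on $\{\pm1\}$-valued functions for which its output $\hat p$ satisfies*

$$\mathbb E\,D_{KL}[\,p(y_{N+1}\mid\mathbf x_{N+1},\mathcal D)\,\|\,\hat p\,]\ge 2/9 .$$

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_0$ is a sufficiently large universal constant. The vector $Z$ is standard Gaussian and independent of everything else. For matrices, $\|\cdot\|$ is the operator norm. A law is *isotropic* if it has mean $0$ and covariance $I$. It is *nearly isotropic* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$. It satisfies $\mathrm{LSI}(L)$ if $\mathrm{Ent}(g^2)\le 2L\,\mathbb E|\nabla g|^2$ for all smooth $g$. Gaussian smoothing is denoted by

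$$T_\tau\varphi(x)=\mathbb E\,\varphi(x+\sqrt\tau Z).$$

## 3 Inference with log-concave implicit priors

**Theorem 1 (Bayesian inference from prior draws).** *Let $p(f)$ be a log-concave process and let $0<\varepsilon\le1/2$.*

*(a) Suppose that $\mathbb Ef(\mathbf x)^2\le\kappa$ for every $\mathbf x$, and that $\mathbf x_1,\dots,\mathbf x_{N+1}$ are exchangeable. Put $\rho=1+\kappa/\sigma^2$. There is an algorithm that returns a density $\hat p$ with*

$$\mathbb E\,D_{KL}[\,p(y_{N+1}\mid\mathbf x_{N+1},\mathcal D)\,\|\,\hat p\,]\le\varepsilon .$$

*(b) Let the training inputs $\mathbf X$ be arbitrary and fixed, and let $\rho\ge1+\|\mathrm{Cov}(\mathbf f^{\mathbf X})\|/\sigma^2$. Let $z(f)\in[0,1]$ be any measurable quantity reported with each draw. There is an algorithm that returns a number $\hat h$ with*

$$\mathbb E\,\big(\hat h-\mathbb E[z(f)\mid\mathcal D]\big)^2\le\varepsilon .$$

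*Both algorithms are given $\rho$ and $\varepsilon$. They use at most*

$$\exp\!\big((\rho/\varepsilon)^C\log^{10}(eN)\big)$$

*draws and operations. Expectations are over the draws, the inputs, the noise and $f\sim p$.*

Part (a) holds at every sample size. It involves no input dimension, latent dimension, smoothness of sample paths or condition number.

Part (a) can also be applied successively to $N$ exchangeable measurement points. By the chain rule, this gives a model of their noisy values with expected KL divergence at most $\varepsilon N$ from the prior marginal. This quantity is the grid-functional KL of [1] at a fixed grid size, with the true prior as its first argument.

## 4 Polynomial approximation under log-concave measures

The observation vector is log-concave, and posterior expectations are functions of it. We therefore study polynomial approximation for a log-concave vector $X\in\mathbb R^d$.

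### 4.1 Measures satisfying a log-Sobolev inequality

Suppose that $r$ is orthogonal to all polynomials of degree at most $m$. Then

$$I(s)=\mathbb E\big(\mathbb E[r(X)\mid X+\sqrt sZ]\big)^2$$

is $O(s^{-m-1})$ as $s\to\infty$. We show that such fast decay is impossible if $r$ correlates with a smoothed function.

The obstacle is the event that the posterior covariance is large. The usual bound $e^{-cs}$ on its probability is too weak, because $I(s)$ may be much smaller than this. The next result makes the coefficient of $s$ as large as we need.

**Proposition 2 (Tails of the posterior covariance).** *Let $X$ be isotropic and log-concave, and satisfy $\mathrm{LSI}(L)$ with $L\ge C_0\log^2(ed)$. For $s\ge2L$ and $5\le\ell\le cs$,*

$$\mathbb P\big(\|\mathrm{Cov}(X\mid X+\sqrt sZ)\|>CL\ell\big)\le2\exp(-c\ell s/L).$$

**Proposition 3 (Approximation in $L^2$).** *Let $X$ be as in Proposition 2 and let $\tau,\eta\in(0,1]$. For every measurable $\varphi:\mathbb R^d\to[0,1]$ and every integer $m\ge CL^2\tau^{-2}\log^2(e/\eta)$,*

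$$\min_{\deg P\le m}\mathbb E\,\big(P(X)-T_\tau\varphi(X)\big)^2\le\eta^2 .$$

### 4.2 Arbitrary log-concave measures

A general log-concave measure can have exponential tails and satisfy no log-Sobolev inequality. We discount these tails by a weight. Given $\tau,\varepsilon\in(0,1/2]$, set

$$L=C_0\log^2(ed/\varepsilon),\qquad m=\lceil CL^2\tau^{-2}\log^2(1/\varepsilon)\rceil,\qquad k=\lceil Cm^2\log^2m\rceil. \tag{1}$$

Let $\mathcal Q$ be the set of polynomials

$$Q(x)=\sum_{j=1}^k\langle M_j,x^{\otimes2j}\rangle\quad\text{with}\quad\mathbb E\,Q(\sqrt LZ)\le\varepsilon,$$

where each $M_j$ is a fully symmetric tensor that is positive semidefinite as a $d^j\times d^j$ matrix. These are linear and semidefinite constraints.

Every $Q\in\mathcal Q$ is even and nonnegative. It is also convex, because the second derivative of its $j$th term in a direction $v$ is $2j(2j-1)$ times the quadratic form of $M_j$ at $v\otimes x^{\otimes(j-1)}$.

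**Proposition 4 (Weighted approximation).** *Let $X$ be log-concave and nearly isotropic.*

*(i) Every $Q\in\mathcal Q$ satisfies $\mathbb E\min\{Q(X),1\}\le2\varepsilon$.*

*(ii) There is $Q\in\mathcal Q$ such that, for every measurable $\varphi:\mathbb R^d\to[0,1]$, some polynomial $P$ of degree at most $m$ satisfies*

$$\mathbb E\,\frac{(P(X)-T_\tau\varphi(X))^2}{1+Q(X)}\le\varepsilon^2,\qquad \big(\mathbb EP(X)^4\big)^{1/4}\le(Cm)^m .$$

*In particular, $\mathbb E\min\{(P(X)-T_\tau\varphi(X))^2,1\}\le3\varepsilon$.*

## 5 Efficient estimation by a convex program

The weight in Proposition 4 depends on the unknown measure. However, $(P-z)^2/(1+Q)$ is jointly convex in $(P,Q)$, so the weight and the predictor can be fitted together. By part (i), no admissible weight can discount more than a small part of the distribution.

Given independent samples of a pair $(U,z)\in\mathbb R^d\times[0,1]$, the algorithm has three steps.

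1. Use one batch to estimate the mean and covariance of $U$. Apply the resulting whitening map to a second batch, obtaining $(X_i,z_i)_{i\le S}$.
2. With the parameters (1) for $(\tau/2,\varepsilon)$, solve to accuracy $\varepsilon$
$$\min_{\deg P\le m,\ Q\in\mathcal Q}\ \frac1S\sum_{i=1}^S\frac{(P(X_i)-z_i)^2}{1+Q(X_i)}, \tag{2}$$
with the coefficients of $P$ bounded by $\exp(C(d+m)\log(edm))$.
3. Return $\hat h$, the fitted polynomial composed with the whitening map and clipped to $[0,1]$.

**Proposition 5 (Regression under any log-concave design).** *Let $U$ have a log-concave density and covariance $\Sigma$, and let $z\in[0,1]$ be an arbitrary label. For measurable $\varphi:\mathbb R^d\to[0,1]$, put $g_\varphi(u)=\mathbb E\varphi(u+\sqrt\tau\,\Sigma^{1/2}Z)$. With $\exp((\tau\varepsilon)^{-C}\log^{10}(ed))$ samples and operations, the algorithm achieves*

$$\mathbb E(\hat h(U)-z)^2\le\inf_\varphi\mathbb E(g_\varphi(U)-z)^2+C\varepsilon. \tag{3}$$

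*If $h(u)=\mathbb E[z\mid U=u]$ is continuously differentiable, then*

$$\mathbb E(\hat h(U)-h(U))^2\le C\sqrt\tau\;\mathbb E|\Sigma^{1/2}\nabla h(U)|+C\varepsilon. \tag{4}$$

Theorem 1 follows by applying (4) to simulated datasets and bounding the gradients of posterior expectations.

## 6 Related works

**Inference with implicit priors.** Besides [1–3], prior-fitted networks [4] learn predictions by regression on simulated datasets. Our algorithm follows that principle and adds guarantees on draws and time. Chen et al. [25] give efficient algorithms for learning polynomial images of Gaussians under structural and smoothed-analysis assumptions. We assume no parametric form for the generator.

**Polynomial approximation.** Learning by polynomial regression is classical [18]. Chandrasekaran et al. [19] use a smoothed benchmark similar to (3), for concepts of low intrinsic dimension. Bizeul and Klartag [6] analyse regression under a log-concave design, assuming a polynomial approximation rate, and discuss such rates for product measures. Li and Zadik [21] connect functional inequalities with Bayesian estimation and its low-degree version.

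Bizeul [5] proves the sharp Gaussian approximation rate for strongly log-concave measures. On that class his result is dimension-free and stronger than ours. We know of no earlier polylogarithmic degree bound covering all isotropic log-concave measures.

**Sources of the techniques.** The following ideas are due to others.

- The differential identities for $I(s)$ and its log-convexity are due to Klartag and Putterman [9]. Bounding an order of vanishing by a monotone frequency is a standard method in unique continuation [10].
- Stochastic localization is due to Eldan [24]. Lemma 2 adapts the Gaussian comparison of Eldan and Lehec [11], which uses an argument of Maurey.
- The weight in Proposition 4 is a form of reverse information projection [12].
- Semidefinite relaxations of subgaussian moment bounds appear in [20].

The new steps are Proposition 2 and its use in the frequency argument, the reduction to subgaussian measures by a projection that preserves log-concavity, and the joint program (2).

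## 7 Conclusion

Under Gaussian noise, exchangeable inputs and bounded signal-to-noise ratio, draws from a log-concave prior suffice to compute its Bayesian predictions to any fixed average error in quasi-polynomial time.

The result has limits. The exponents are far from practical, and the error is additive. Predictions on different grids need not define one consistent process. Full Bayesian neural network priors and the change-point priors of [1] are generally not log-concave and are not covered. Whether polynomial time is possible for all log-concave priors remains open.

# Appendix

## A Proofs of theoretical results

### A.1 Known results used in the proofs

**(F1) Log-concave laws [8, 15–17].** Affine images, convolutions and coordinate conditionals preserve log-concavity. A log-concave law on $\mathbb R$ with variance $v$ has:

- density at most $v^{-1/2}$ and Poincaré constant at most $12v$;
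- a log-concave tail function, and mass at least $1/e$ on each side of its mean;
- fourth moment at most $C$ times its squared second moment.

A density proportional to $e^{-|x|^2/2s}$ times a log-concave function has covariance at most $sI$ and satisfies $\mathbb E|h-\mathbb Eh|\le C\sqrt s\,\mathbb E|\nabla h|$. An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin.

**(F2) Log-Sobolev inequalities [16].** If $X$ satisfies $\mathrm{LSI}(L)$, then $(X/\sqrt L,Z)$ satisfies $\mathrm{LSI}(1)$ and $X+\sqrt sZ$ satisfies $\mathrm{LSI}(L+s)$. Under $\mathrm{LSI}(1)$, every set $B$ of probability at least $1/2$ satisfies $\mathbb P(\mathrm{dist}(\cdot,B)\ge1+r)\le e^{-r^2/2}$ for $r\ge0$.

**(F3) Stochastic localization [8, 24].** Let $X$ be isotropic and log-concave with law $\nu$. Put $\theta_t=tX+B_t$, where $B$ is an independent Brownian motion. Given the path up to time $t$, the law of $X$ is

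$$\nu_{t,\theta}(dx)\propto e^{\theta\cdot x-t|x|^2/2}\,\nu(dx),\qquad\theta=\theta_t .$$

Denote its mean and covariance by $a_t(\theta)$ and $A_t(\theta)$. Along the path, $a_t=\int_0^tA_u\,d\widetilde B_u$ for a Brownian motion $\widetilde B$ in the filtration of $\theta$. Also $a_t\to X$ and $A_t\preceq I/t$. For $t\le c/\log^2(ed)$,

$$\mathbb P\big(\sup_{u\le t}\|A_u\|\ge2\big)\le e^{-c/t}.$$

**(F4) Exponential concentration [13, 16].** A nearly isotropic log-concave law has Poincaré constant at most $C\log(ed)$. Hence $\mathbb P(\mathrm{dist}(X,B)\ge r)\le Ce^{-cr/\sqrt{\log(ed)}}$ whenever $\mathbb P(X\in B)\ge1/2$.

**(F5) Polynomial anti-concentration [14, Theorem 8].** For log-concave $X$, a polynomial $P$ of degree at most $m$, and $a>0$,

$$\big(\mathbb EP(X)^4\big)^{1/(4m)}\;\mathbb P(|P(X)|\le a)\le Cm\,a^{1/m}.$$

**(F6) Subgaussian log-concave laws [7].** If $X$ has a centered log-concave density and $\mathbb E\exp(\langle v,X\rangle^2/a^2)\le2$ for every unit vector $v$, then $X$ satisfies $\mathrm{LSI}(Ca^2)$.

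### A.2 Proof of Proposition 1

**Proof.** Draw $M=\lceil e^{N/5}\rceil$ independent uniformly random sign functions, and let the prior be uniform on this list. The $N+1$ inputs are distinct with probability $1-o(1)$. Condition on this event.

The posterior mass of a wrong index is at most the square root of its likelihood ratio to the true index. The expected total mass of the wrong indices is therefore at most $M((1+e^{-1/2})/2)^N=o(1)$. So the true predictive is within $o(1)$ of $\mathcal N(f(\mathbf x_{N+1}),1)$ in expected total variation.

With probability $1-o(1)$, none of the draws uses the true index. The sign $f(\mathbf x_{N+1})$ is then uniform and independent of everything the algorithm sees. Its expected total variation error is at least

$$\tfrac12\mathrm{TV}(\mathcal N(1,1),\mathcal N(-1,1))-o(1)>1/3 .$$

Some fixed list attains this bound. Pinsker's and Jensen's inequalities give the claim. □

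### A.3 Proof of Proposition 2

We begin with a tail bound in a direction chosen after seeing the observation. The notation is that of (F3).

**Lemma 1 (Tails in an adaptive direction).** *Let $X$ be as in Proposition 2, let $t\le1/(2L)$, and let $1\le\ell\le c/t$. Every measurable unit vector field $v$ satisfies*

$$\mathbb P\big(\langle v(\theta_t),X-a_t\rangle\ge13\sqrt{L\ell}\big)\le2e^{-\ell}.$$

**Proof.** Define

$$w_r(x,\theta)=\mathbb P\big(\langle v(\omega),x-a_t(\omega)\rangle\ge r\big),\qquad\omega\sim\mathcal N(\theta/2,(t/2)I).$$

The σ-field $\mathcal G=\sigma(\theta_u:u\ge2t)$ determines $X$. By the Brownian bridge formula,

$$w_r(X,\theta_{2t})=\mathbb P\big(\langle v(\theta_t),X-a_t\rangle\ge r\mid\mathcal G\big).$$

Cauchy–Schwarz applied to a Gaussian likelihood ratio, together with $|v|=1$, gives

$$w_{r+|x-x'|}(x,\theta)^2\le w_r(x',\theta')\exp\big(|\theta-\theta'|^2/(2t)\big). \tag{5}$$

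*Step 1: $w_r$ is small with probability at least $1/2$.* Let $E\in\mathcal G$ be the event that $\|A_u\|<2$ on $[2t,1/L]$. Let $E'$ be the corresponding event on $[0,2t]$. By (F3), $\mathbb P(E)\ge3/4$ and $\mathbb P(E')\ge1-e^{-c/t}$.

On $E\cap E'$, the martingale $\langle v(\theta_t),a_u-a_t\rangle$, $u\ge t$, has total quadratic variation at most

$$4/L+\int_{1/L}^\infty u^{-2}\,du\le2L .$$

Take $r=10\sqrt{L\ell}$. If the constant in the hypothesis $\ell\le c/t$ is small enough, the exponential martingale inequality yields

$$\mathbb E[1_E\,w_r(X,\theta_{2t})]\le e^{-r^2/(4L)}+\big(1-\mathbb P(E')\big)\le2e^{-25\ell}.$$

By Markov's inequality, $w_r(X,\theta_{2t})\le8e^{-25\ell}$ with probability at least $1/2$.

*Step 2: concentration.* Write $\theta_{2t}=2tX+\sqrt{2t}\,Z$ and apply (F2) to the event just found. With probability at least $1-e^{-\ell}$, the point $(X/\sqrt L,Z)$ lies within $3\sqrt\ell$ of that event. In that case there is $(x',\theta')$ with $w_r(x',\theta')\le8e^{-25\ell}$ and

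$$|X-x'|\le3\sqrt{L\ell},\qquad|\theta_{2t}-\theta'|^2\le9\ell\,(4t^2L+2t)\le36t\ell .$$

Then (5) gives $w_{13\sqrt{L\ell}}(X,\theta_{2t})^2\le8e^{-7\ell}\le e^{-2\ell}$. Taking the expectation of $w_{13\sqrt{L\ell}}(X,\theta_{2t})$ proves the lemma. □

**Proof of Proposition 2.** Put $t=1/s$, $r=13\sqrt{L\ell}$ and $b=\ell/(8r)$. The covariance in the statement has the law of $A_t(\theta_t)$.

Apply Lemma 1 to measurable near-maximizers chosen from a countable dense set of directions. The probability of an open half-space is lower semicontinuous in its direction, so

$$\mathbb E\sup_{|v|=1}\nu_{t,\theta_t}\{x:\langle v,x-a_t\rangle>r\}\le2e^{-\ell}.$$

Let $\mathcal C$ be the set of $\theta$ at which this supremum is at most $4e^{-\ell}$. Then $\mathbb P(\theta_t\in\mathcal C)\ge1/2$.

Fix $\theta\in\mathcal C$ and a unit vector $v$, and write $a=a_t(\theta)$. The tail function of $\langle v,x-a\rangle$ is log-concave and is at least $1/e$ at zero. Since $\ell\ge5$, it follows that for $y\ge r$,

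$$\nu_{t,\theta}\{\langle v,x-a\rangle>y\}\le(4e^{1-\ell})^{y/r}\le e^{-4by}.$$

Integrating this bound for $v$ and $-v$ gives $\int e^{2b|\langle v,x-a\rangle|}\,d\nu_{t,\theta}\le3e^{2br}$.

Now let $|\Delta|\le b$. By Jensen's inequality, $d\nu_{t,\theta+\Delta}/d\nu_{t,\theta}\le e^{\Delta\cdot(x-a)}$. Cauchy–Schwarz gives

$$\int e^{b|\langle v,x-a\rangle|}\,d\nu_{t,\theta+\Delta}\le3e^{2br}.$$

Hence $\|A_t(\theta+\Delta)\|\le C(r^2+b^{-2})\le CL\ell$.

Finally, $\theta_t$ is a $\sqrt{2t}$-Lipschitz function of $(X/\sqrt L,Z)$. By (F2),

$$\mathbb P(\mathrm{dist}(\theta_t,\mathcal C)\ge b)\le2e^{-b^2/(8t)}\le2e^{-c\ell s/L}.\qquad\square$$

### A.4 Proof of Proposition 3

**Proof.** Let $P$ be the orthogonal projection of $g=T_\tau\varphi$ onto the polynomials of degree at most $m$. Suppose that $\|g-P\|_2>\eta$, and put $r=(g-P)/\|g-P\|_2$.

Let $Y_s=X+B_s$, with density $p_s=e^{-V_s}$. Define

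$$u_s(y)=\mathbb E[r(X)\mid Y_s=y],\qquad I(s)=\mathbb Eu_s(Y_s)^2,\qquad D(s)=\mathbb E|\nabla u_s(Y_s)|^2,\qquad R=D/I .$$

Jensen's inequality gives $I\le1$, and injectivity of Gaussian convolution gives $I>0$. Moreover,

$$\eta<\mathbb E[r(X)g(X)]=\mathbb E[u_\tau(Y_\tau)\varphi(Y_\tau)]\le\sqrt{I(\tau)}. \tag{6}$$

Writing $A=\mathrm{Cov}(X\mid Y_s=y)$, we have $\nabla^2V_s=s^{-1}\mathrm{Id}-s^{-2}A\succeq0$.

The function $r$ has polynomial growth. The posterior is strongly log-concave and its mean is Lipschitz in $y$. So $u_s$ and all derivatives of $u_s$ and $V_s$ grow at most polynomially, locally uniformly in $s>0$. The density $p_s$ decays exponentially. This justifies the differentiations and integrations by parts below.

*Step 1: monotonicity of $R$.* Both $p_s$ and $u_sp_s$ solve the heat equation. With $\Box=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$, it follows that $\Box u_s=0$ and $\frac d{ds}\int Fp_s=\int(\Box F)p_s$. Direct differentiation gives

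$$\Box u_s^2=-|\nabla u_s|^2,\qquad\Box|\nabla u_s|^2=-\|\nabla^2u_s\|_{HS}^2-2\langle\nabla^2V_s\nabla u_s,\nabla u_s\rangle .$$

Put $H=\mathbb E\langle\nabla^2V_s\nabla u_s,\nabla u_s\rangle\ge0$ and $\mathcal L=\Delta-\nabla V_s\cdot\nabla$. Bochner's identity states that $\mathbb E(\mathcal Lu_s)^2=\mathbb E\|\nabla^2u_s\|_{HS}^2+H$. Since $D=-\mathbb E[u_s\mathcal Lu_s]$, Cauchy–Schwarz gives $\mathbb E(\mathcal Lu_s)^2\ge D^2/I$. Therefore

$$I'=-D,\qquad D'\le-D^2/I-H,\qquad R'\le-H/I\le0. \tag{7}$$

Thus $-\log I$ is nonnegative and concave. With $\Lambda=2\tau^{-1}\log(e/\eta)$, inequality (6) implies

$$R(s)\le\Lambda,\qquad I(s)\ge e^{-\Lambda s}\qquad(s\ge\tau). \tag{8}$$

*Step 2: rare events carry little gradient.* We use Gross's hypercontractivity argument. Let $w_s=\mathbb E[|r(X)|\mid Y_s]$ and $q(s)=1+(L+s)/(2L)$. For $s\ge L$,

$$\frac d{ds}\log\|w_s\|_{q(s)}=\frac1{\mathbb Ew_s^q}\left[\frac{q'}{q^2}\mathrm{Ent}(w_s^q)-\frac{q-1}2\,\mathbb E\,w_s^{q-2}|\nabla w_s|^2\right]\le0,$$

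by $\mathrm{LSI}(L+s)$ and the identity $q'\cdot(L+s)=q-1$. Since $q(L)=2$ and $q(5L)=4$, we obtain $\|u_s\|_4\le1$ for $s\ge5L$.

The Markov property gives $\nabla u_s=(2/s)\,\mathrm{Cov}(u_{s/2}(Y_{s/2}),Y_{s/2}\mid Y_s)$. By (F1), the conditional covariance of $Y_{s/2}$ has norm at most $s/2$. Hence $|\nabla u_s|^2\le(2/s)\,\mathbb E[u_{s/2}^2\mid Y_s]$. For $s\ge10L$ and any event $E$ determined by $Y_s$, Cauchy–Schwarz now gives

$$\mathbb E[1_E|\nabla u_s|^2]\le\sqrt{\mathbb P(E)}. \tag{9}$$

*Step 3: a lower bound on $I$.* Apply Proposition 2 with $\ell=CL\Lambda$. For some $\alpha=CL^2\Lambda\ge10L$ and all $s\ge\alpha$, the event $E=\{\|A\|>\alpha\}$ has probability at most $2e^{-4\Lambda s}$.

The eigenvalues of $\nabla^2V_s$ are at least $s^{-1}-\alpha s^{-2}$ off $E$, and are nonnegative on $E$. Combining (7)–(9),

$$R'\le-\Big(\frac1s-\frac\alpha{s^2}\Big)R+\frac{\sqrt{\mathbb P(E)}}{s\,I(s)}\le-\Big(\frac1s-\frac\alpha{s^2}\Big)R+\frac{2e^{-s}}s .$$

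It follows that $(se^{\alpha/s}R)'\le2e^{1-s}$. So $sR(s)\le M:=e\alpha\Lambda+1$ for $s\ge\alpha$, and

$$I(s)\ge I(\alpha)\,(\alpha/s)^M. \tag{10}$$

*Step 4: an upper bound on $I$.* In this step only, implicit constants may depend on $d$, $m$, $r$ and the law $\nu$ of $X$. Put $\delta=s^{-1/2}\le1$ and $\zeta=\delta Y_s$. Then

$$u_s(Y_s)=\frac{\int r(x)\,e^{\delta\zeta\cdot x-\delta^2|x|^2/2}\,\nu(dx)}{\int e^{\delta\zeta\cdot x-\delta^2|x|^2/2}\,\nu(dx)} .$$

The denominator is at least $e^{-d/2}$ by Jensen's inequality. At fixed $\zeta$, the $j$th Taylor coefficient of the exponential in $\delta$ is a polynomial of degree at most $j$ in $x$. The terms with $j\le m$ therefore vanish from the numerator.

All exponential moments of $\nu$ are finite. On the event $\delta|\zeta|\le1$, Taylor's theorem gives $|u_s|=O(\delta^{m+1}(1+|\zeta|)^{m+1})$. Each moment of $\zeta$ is bounded uniformly in $s\ge1$, so the complementary event has probability $O(\delta^j)$ for every $j$. Since $\|u_s\|_4\le1$ for large $s$, we conclude that $I(s)=O(s^{-m-1})$.

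This contradicts (10) whenever $m\ge M$. As $M\le CL^2\Lambda^2$, the proposition follows. □

### A.5 Proof of Proposition 4

The proof relies on a comparison between log-concave vectors and Gaussians.

**Lemma 2 (Convex comparison).** *Let $X$ be log-concave and nearly isotropic, and let $L\ge C\log^2(ed)$. Every even convex function $F\ge0$ satisfies*

$$\mathbb E\min\{F(X),1\}\le\mathbb EF(\sqrt LZ)+e^{-cL}.$$

**Proof.** Write $X=b+\Sigma^{1/2}X_0$ with $X_0$ isotropic, and apply (F3) to $X_0$. Stop $a_t$ if $\|A_t\|$ reaches $2$ by time $16/L$, and let $a^*$ be the terminal value. Then $a^*=X_0$ except with probability $e^{-cL}$.

The stopped martingale has quadratic variation at most $(64/L+L/16)I\preceq(L/8)I$. So $M=2\Sigma^{1/2}a^*$ is the terminal value of a continuous martingale with $[M]\preceq LI$. The complex exponential martingale shows that $M+(LI-[M])^{1/2}Z$ has law $\mathcal N(0,LI)$. By Jensen's inequality, $\mathbb EF(M)\le\mathbb EF(\sqrt LZ)$.

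Let $v$ be a unit vector parallel to $b$. Jensen's inequality, evenness and monotonicity along rays give

$$\mathbb EF(\sqrt LZ)\ge\mathbb EF(\sqrt L\,|Z_1|\,v)\ge F(\sqrt{2L/\pi}\,v)\ge F(2b).$$

The lemma follows from $F(b+M/2)\le\frac12F(2b)+\frac12F(M)$. □

**Proof of Proposition 4.** Part (i) follows from Lemma 2 and (1). For part (ii), let $\mu$ be the law of $X$ and put $g=T_\tau\varphi$.

*Step 1: a subgaussian log-concave reweighting.* For a sub-probability measure $\pi$ on $\mathbb R^d$, define

$$e_\theta(x)=\cosh(\theta\cdot x)\,e^{-L|\theta|^2/2},\qquad W_\pi(x)=1+\int e_\theta(x)\,\pi(d\theta).$$

For each $x$, the function $\theta\mapsto e_\theta(x)$ is continuous, vanishes at infinity and is at most $e^{|x|^2/(2L)}$. By vague compactness and dominated convergence, $\int\log W_\pi\,d\mu$ has a maximizer $\pi$. Write $W=W_\pi$.

Compare $\pi$ with $(1-\lambda)\pi+\lambda\delta_\theta$ and let $\lambda\downarrow0$. The difference quotients of $\log W$ are at least $-2$ for $\lambda\le1/2$. Fatou's lemma gives

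$$\int\frac{1+e_\theta}W\,d\mu\le1\qquad\text{for every }\theta. \tag{11}$$

Since $\mathbb Ee_\theta(\sqrt LZ)=1$, Lemma 2 applied to $(W-1)/8$ gives $\mu(W\le9)\ge3/4$. Hence $\int W^{-1}d\mu\ge1/12$.

Let $\nu$ be the probability measure proportional to $W^{-1}\mu$. It has three properties.

- It is log-concave, because $W$ is a positive mixture of exponentials of linear functions and so is log-convex.
- Its covariance lies between $cI$ and $24I$. Indeed $\nu\le12\mu$, which gives the upper bound. By (F1), it also bounds the one-dimensional marginal densities of $\nu$, which gives the lower bound.
- By (11), $\int\cosh(\theta\cdot x)\,d\nu\le12e^{L|\theta|^2/2}$ for all $\theta$.

By (F6), the isotropic affine image of $\nu$ satisfies $\mathrm{LSI}(CL)$. In these coordinates the smoothing that defines $g$ has covariance at least $(\tau/24)I$. So $g$ takes the form $T_{\tau/24}\widetilde\varphi$ with $0\le\widetilde\varphi\le1$.

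Apply Proposition 3 with $\eta=\varepsilon^2/2$. The $L^2(\nu)$ projection $P$ of $g$ onto degree at most $m$ satisfies

$$\int\frac{(P-g)^2}W\,d\mu\le\frac{\varepsilon^4}4. \tag{12}$$

Also $\|P\|_{L^2(\nu)}\le1$. Thus $\nu(|P|\le2)\ge3/4$, and so $\mu(|P|\le2)\ge1/16$. By (F5), $\|P\|_{L^4(\mu)}\le(Cm)^m$.

*Step 2: replacing $W$ by a polynomial.* Put

$$Q(x)=\varepsilon\int\sum_{j=1}^k\frac{(\theta\cdot x)^{2j}}{(2j)!}\,e^{-L|\theta|^2/2}\,\pi(d\theta),\qquad G(x)=\int\cosh(2\theta\cdot x)\,e^{-L|\theta|^2/2}\,\pi(d\theta).$$

Then $Q\in\mathcal Q$. Comparing Taylor series gives $W\le2+Q/\varepsilon+4^{-k}G$. On $\{G\le4^k\}$ we therefore have $W\le3(1+Q)/\varepsilon$, and (12) yields

$$\int_{G\le4^k}\frac{(P-g)^2}{1+Q}\,d\mu\le\frac{3\varepsilon^3}4\le\frac{\varepsilon^2}2 .$$

For the complement, define $G_0(x)=\int\cosh(2\theta\cdot x)\,e^{-L|\theta|^2/4}\,\pi(d\theta)$. The inequality $2|\theta||v|\le L|\theta|^2/4+4|v|^2/L$ gives

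$$G(x)\le e^{4|x-x'|^2/L}\,G_0(x').$$

Since $\mathbb EG_0(\sqrt{L/8}\,Z)\le1$, Lemma 2 with $L/8$ in place of $L$ gives $\mu(G_0\le8)\ge3/4$. For $k\ge6$, every point with $G>4^k$ is at distance at least $\sqrt{Lk}/2$ from $\{G_0\le8\}$. By (F4), $\mu(G>4^k)\le Ce^{-c\sqrt k}$.

Cauchy–Schwarz and the choice of $k$ in (1) give

$$\int_{G>4^k}(P-g)^2\,d\mu\le(Cm)^{2m}e^{-c\sqrt k}\le\varepsilon^2/2 .$$

This proves (ii). The final assertion follows from (i), (ii) and the inequality

$$a\le\frac a{1+Q}+\min\{Q,1\}\qquad(0\le a\le1). \tag{13}$$

□

### A.6 Proof of Proposition 5

**Proof.** *Whitening.* Take $Cd^2/\varepsilon$ samples in the first batch. By the fourth-moment bound in (F1) and Chebyshev's inequality, the whitened vector $X$ is nearly isotropic with probability at least $1-\varepsilon$. The failure event adds at most $\varepsilon$ to the risk, so condition on a successful first batch.

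In the new coordinates, each $g_\varphi$ equals $T_{\tau/2}\widetilde\varphi$ for some $0\le\widetilde\varphi\le1$. Proposition 4 and the triangle inequality give a pair $(P^*,Q^*)$ with

$$\mathbb E\,\frac{(P^*(X)-z)^2}{1+Q^*(X)}\le\mathbb E(g_\varphi(U)-z)^2+3\varepsilon. \tag{14}$$

This pair is feasible in (2). Indeed, by (F1) the density of $X$ is at least $e^{-Cd}$ on a cube of side $c/\sqrt d$ about its mean. Expand $P^*$ in products of Legendre polynomials on that cube. The bound $\|P^*\|_4\le(Cm)^m$ then bounds its monomial coefficients by $\exp(C(d+m)\log(edm))$.

*Generalization.* Let $\bar P$ denote $P$ clipped to $[0,1]$. The loss $(\bar P-z)^2/(1+Q)$ lies in $[0,1]$ and is at most the loss in (2).

The functions $\bar P$ and $1/(1+Q)$ are fixed monotone transforms of members of a vector space of dimension at most $n_0=(d+1)^{2k}$. Both classes therefore have VC-subgraph dimension $O(n_0)$, and the clipped loss is Lipschitz in them. The expected uniform deviation of its empirical mean is at most $C\sqrt{n_0/S}$ [22, Theorems 2.6.7 and 2.14.1].

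Take $S=\lceil n_0/\varepsilon^2\rceil$. The expected minimum in (2) is at most the left side of (14). Hence the fitted pair has expected clipped loss at most $\mathbb E(g_\varphi(U)-z)^2+C\varepsilon$ on a fresh sample. By (13) and Proposition 4(i), removing the denominator costs at most $2\varepsilon$. This proves (3).

*Running time.* Return $\hat h=0$ if some $|X_i|$ exceeds $S^2$. After successful whitening this has probability at most $\varepsilon$, so (3) is unaffected.

Otherwise, (2) is a convex program with explicit gradients and a separation oracle given by semidefiniteness tests. Its feasible set is bounded, because $\mathbb E\langle M_j,Z^{\otimes2j}\rangle=(2j-1)!!\,\mathrm{tr}M_j$. Within the space of symmetric tensors, it contains a ball about small multiples of the tensors $\mathbb EZ^{\otimes2j}$. The logarithms of the inner radius, the outer radius and the range of the objective are polynomially bounded in $S$.

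The ellipsoid method [23] therefore takes $S^{O(1)}$ operations. By (1), $\log S\le(\tau\varepsilon)^{-C}\log^{10}(ed)$.

*Proof of (4).* Put $U'=U+\sqrt\tau\,\Sigma^{1/2}Z$ and $\varphi(u)=\mathbb E[h(U)\mid U'=u]$. In whitened coordinates, the law of $U$ given $U'$ is $1/\tau$-strongly log-concave. Since $h$ and $g_\varphi$ take values in $[0,1]$, Jensen's inequality and (F1) give

$$\mathbb E(g_\varphi(U)-h(U))^2\le\mathbb E|\varphi(U')-h(U)|\le C\sqrt\tau\,\mathbb E|\Sigma^{1/2}\nabla h(U)| .$$

Subtracting $\mathbb E(h(U)-z)^2$ from both sides of (3) completes the proof. □

### A.7 Proof of Theorem 1

Condition on the inputs. Adding fresh noise to each prior draw produces independent copies of the observations and labels. The observation vector has a log-concave density, so Proposition 5 applies with $d=N$.

**Proof of (b).** Let $h(\mathbf y)=\mathbb E[z\mid\mathbf y]$. Then $\nabla h=\sigma^{-2}\mathrm{Cov}(z,\mathbf f^{\mathbf X}\mid\mathbf y)$. By (F1), the posterior covariance of $\mathbf f^{\mathbf X}$ is at most $\sigma^2I$, so $|\nabla h|\le1/(2\sigma)$.

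The covariance of $\mathbf y$ is at most $\rho\sigma^2I$. Hence $\mathbb E|\Sigma^{1/2}\nabla h|\le\sqrt\rho/2$. Apply (4) with $\tau=c\varepsilon^2/\rho$ and accuracy $c\varepsilon$. □

**Proof of (a).** *Step 1: gradients of predictive probabilities.* Let $\mathbf y=(y_1,\dots,y_{N+1})$ have density $e^{-V}$ and covariance $\Sigma$. Its Hessian $H=\nabla^2V$ satisfies $0\preceq H\preceq\sigma^{-2}I$. So does the diagonal part of $H$, and hence the off-diagonal part $H^\circ$ has $\|H^\circ\|\le\sigma^{-2}$.

Fix an interval $J$. Put $h_i=\mathbb P(y_i\in J\mid\mathbf y_{-i})$ and $v_i=\mathrm{Var}(y_i\mid\mathbf y_{-i})$, and let $\Sigma_{-i}$ be the covariance of $\mathbf y_{-i}$. Differentiation gives

$$\nabla h_i=-\mathrm{Cov}\big(1_J(y_i),\nabla_{-i}V\mid\mathbf y_{-i}\big).$$

The derivative of $\nabla_{-i}V$ in $y_i$ consists of the off-diagonal entries in column $i$ of $H$. Cauchy–Schwarz and the one-dimensional Poincaré inequality in (F1) give

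$$|\Sigma_{-i}^{1/2}\nabla h_i|^2\le3v_i\,\mathbb E\big[\,|\Sigma^{1/2}H^\circ e_i|^2\mid\mathbf y_{-i}\big].$$

Now $\sum_i\mathbb Ev_i\le\mathrm{tr}\,\Sigma$ and $\sum_i|\Sigma^{1/2}H^\circ e_i|^2\le\sigma^{-4}\mathrm{tr}\,\Sigma$. A second use of Cauchy–Schwarz yields

$$\frac1{N+1}\sum_i\mathbb E|\Sigma_{-i}^{1/2}\nabla h_i|\le\frac{\sqrt3\,\mathrm{tr}\,\Sigma}{(N+1)\sigma^2}\le\sqrt3\,\rho .$$

After averaging over the exchangeable inputs, all terms in this sum are equal. So (4) estimates $h_{N+1}$ to any expected absolute error $\gamma$, with $\tau=c\gamma^4/\rho^2$ and accuracy $c\gamma^2$.

*Step 2: a density estimate.* Let $p_*$ be the true predictive density and fix $\delta\in(0,1/2]$. Divide $[-\sigma\sqrt{\rho/\delta},\,\sigma\sqrt{\rho/\delta}]$ into $n_1=\lceil2\sqrt\rho\,\delta^{-3/2}\rceil$ equal intervals. Estimate the probability of each to expected error $\delta/n_1$.

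The expected mass outside the intervals is at most $\delta$. Since $p_*$ is a mixture of Gaussians of variance $\sigma^2$, we have $\int|p_*'|\le1/\sigma$. Each interval has length at most $\delta\sigma$, so averaging $p_*$ over the intervals changes it by at most $\delta$ in $L^1$.

The estimated histogram thus has expected $L^1$ error at most $3\delta$. Normalize it to a density $\bar p$, choosing any density if it vanishes. This at most doubles the error, so $\mathbb E\,\mathrm{TV}(p_*,\bar p)\le3\delta$.

*Step 3: from total variation to KL.* Return $\hat p=(1-\delta)\bar p+\delta\,\mathcal N(0,\rho\sigma^2)$. Then $\mathbb E\,\mathrm{TV}(p_*,\hat p)\le4\delta$. Since $p_*\le(2\pi\sigma^2)^{-1/2}$,

$$\log\frac{p_*(y)}{\hat p(y)}\le\Gamma(y):=\log\frac{\sqrt\rho}\delta+\frac{y^2}{2\rho\sigma^2}.$$

For $a>b>0$, we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. By Cauchy–Schwarz and the fourth-moment bound in (F1),

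$$\mathbb E\,D_{KL}[p_*\|\hat p]\le\mathbb E\!\int(p_*-\hat p)_+(1+\Gamma)\le2\sqrt\delta\,\big(\mathbb E(1+\Gamma(y_{N+1}))^2\big)^{1/2}\le C\sqrt\delta\,\log(e\rho/\delta).$$

Taking $\delta=(\varepsilon/\rho)^C$ makes this at most $\varepsilon$. The number of regressions and their inverse accuracy and smoothing parameters are all polynomial in $\rho/\varepsilon$. Proposition 5 then gives the stated bounds on draws and operations. □
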